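# The Query Cost of Generating Missing Data in Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative Thompson sampling has per-period regret $O(\sqrt{Kh/T})$, where $K$ is the number of actions and $h$ bounds the entropy of the policy fitted in hindsight. We determine how much of this guarantee an agent can obtain from a perfect autoregressive model of complete tasks. The agent may request $Q$ exact probabilities of prefixes of its choice, and its computation is otherwise unlimited. For stationary tasks and policy classes of log-cardinality $d$, we show that the minimax regret is, up to absolute constants,

$$
\min\Big\{1,\ \sqrt{Kh/T}+\min\big\{\alpha,\sqrt{K\alpha d/T}\big\}\Big\},\qquad \alpha=\min\{1,h/\log Q\}.
$$

With polynomially many queries, a perfect model therefore improves on having no model by at most a logarithmic factor in the worst case. With two actions and one nat of entropy, matching Thompson sampling can require $\exp(\Omega(\sqrt T))$ queries. The proof gives a general way to turn a statistically hard bandit problem into one of low entropy that remains equally hard for agents with a query budget.

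## 1 Introduction

Sequence models offer an appealing way to bring prior information into online decisions. Zhang, Cai, Namkoong and Russo (2025) develop this idea for contextual bandits. Their generative Thompson sampling (TS) algorithm completes a partly observed table of potential outcomes and follows a policy fitted to the completion. Its regret is controlled by an entropy of the fitted policy and by the model's excess log loss on complete tables. The entropy can be far smaller than the complexity of the policy class, and the analysis allows arbitrary dependence between actions.

This analysis treats conditional sampling as a primitive. An autoregressive model of complete tables, however, conditions on the past outcomes of *all* actions, while a bandit history contains one outcome per round. The implementation of Zhang et al. avoids the mismatch by modeling actions independently. We ask whether some other procedure could deliver their guarantee when actions are dependent.

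We show that *no procedure with polynomially many model queries can do so, even when the excess loss is zero*, and we find the exact tradeoff between queries and regret. The lower bound has three features.

1. It holds for stationary problems with i.i.d. contexts and binary rewards, with the policy fitted by maximizing reward.
2. It allows exact probabilities of arbitrary prefixes. It therefore covers reordering the history, guessing counterfactuals, importance weighting, particle methods and Markov chain samplers.
3. It is tight up to constants jointly in the horizon, the number of actions, the class size, the entropy and the query budget.

The hard task distributions have a simple description. We draw a finite list of outcome tables from a hard prior and use the list as the new prior. A short list has low entropy. Our main technical result is that exact queries nevertheless cannot reveal whether the agent's current table is on the list.

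## 2 Problem formulation

**Stationary tasks.** There are $K\ge2$ actions, and contexts $X_1,\dots,X_T$ are i.i.d. from a known law on a finite set $\mathcal X$. An environment is drawn independently of the contexts. Given both, the reward vectors $Y_t=(Y_t^{(a)})_{a\in[K]}\in\{0,1\}^K$ are independent, and the law of $Y_t$ depends only on the environment and $X_t$. We write $p^*$ for the law of the task $\tau=(X_t,Y_t)_{t\le T}$. In round $t$ the agent sees $X_t$, chooses $A_t$, and sees $Y_t^{(A_t)}$. Logarithms are natural.

**Policy fitting and regret.** A fitting rule maps $\tau$ to a policy $\pi^*$ in a finite class $\Pi$ of maps $\mathcal X\to[K]$. Following Zhang et al., the per-period regret of an agent $\mathbb A$ is

$$
\Delta(\mathbb A;p^*)=\mathbb E\Big[\frac1T\sum_{t=1}^T\big(Y_t^{(\pi^*(X_t))}-Y_t^{(A_t)}\big)\Big].
$$

With exact conditional sampling, generative TS satisfies

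$$
\Delta(\mathbb A_{\rm TS};p^*)\le\sqrt{\frac K{2T}\sum_{t=1}^T I\big(\pi^*(X_t);A_t,Y_t^{(A_t)}\mid\mathcal H_t\big)}\le\sqrt{\frac{K\,H(\pi^*)}{2T}}. \tag{1}
$$

Here $\mathcal H_t$ is the history, including $X_t$. The first inequality is proved by Zhang et al. (2025, Appendix A.4), building on Russo and Van Roy (2016). The second follows from data processing and the chain rule.

Zhang et al. state their bound using the entropy of $(\pi^*(X_t))_{t\le T}$ given side information $Z$. That entropy is at most $H(\pi^*)$ when $Z=X_{1:T}$. All our lower bounds hold even if the agent is given $X_{1:T}$ in advance.

**Access to the sequence model.** A *query* consists of a length $s\le T$, contexts $x_{1:s}$, complete reward vectors $y_1,\dots,y_{s-1}$, and values for any subset of the coordinates of $y_s$. The answer is the exact $p^*$-probability of these rewards given $X_{1:s}=x_{1:s}$.

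Two queries give any next-outcome probability in the general factorization of Zhang et al. (2025, Section 4.1), and $KT$ queries generate a task. A *$Q$-query agent* makes at most $Q$ adaptive queries over the $T$ rounds.

**Minimax regret.** A *design* consists of $\mathcal X$, the context law, $\Pi$ and the fitting rule. The agent knows the design, and learns about $p^*$ only through queries and rewards. Define

$$
\Delta^*(T,K,d,h,Q)=\sup_{\text{designs: }\log|\Pi|\le d}\ \ \inf_{Q\text{-query }\mathbb A}\ \ \sup_{p^*:\,H(\pi^*)\le h}\Delta(\mathbb A;p^*).
$$

## 3 Decision-making with a query budget: Lower bounds and optimal regret

### 3.1 Regret when using a perfect sequence model

**Theorem 1 (Optimal tradeoff between regret and queries).** *Let $T$ exceed an absolute constant. Suppose $2\le K\le\sqrt T$, $d\ge8\log T$, $1\le h\le d$ and $Q\ge T^3$. Put $\alpha=\min\{1,h/\log Q\}$. Then, up to absolute constant factors,*

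$$
\Delta^*(T,K,d,h,Q)\asymp\min\Bigg\{1,\ \underbrace{\sqrt{\frac{Kh}T}}_{\text{Thompson sampling rate}}+\underbrace{\min\Big\{\alpha,\sqrt{\frac{K\alpha d}T}\Big\}}_{\text{Cost of the query budget}}\Bigg\}.
$$

*The lower bound holds with a fitting rule that maximizes total reward over $\Pi$, and with task distributions under which every prefix has positive probability.*

The proof is in Appendix A.4. We note three consequences.

**Polynomial budgets.** If $Q=T^{O(1)}$, then even at $h=1$ the regret is at least of order

$$
\min\big\{1/\log T,\ \sqrt{Kd/(T\log T)}\big\}.
$$

An agent with no model attains $O(\min\{1,\sqrt{Kd/T}\})$ using Exp4. The worst-case benefit of low entropy is thus only logarithmic.

**The budget needed to match TS.** When $Kh\le T$, the rate in (1) is attainable exactly when

$$
h+\log Q\gtrsim\min\big\{d,\sqrt{hT/K}\big\}.
$$

For $K=2$, $h=1$ and $d\ge\sqrt T$, this requires $\exp(\Omega(\sqrt T))$ queries.

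**Conditioning gives no worst-case gain.** Our matching algorithm uses only unconditional samples. Prompting the model with observed data cannot improve its minimax rate.

### 3.2 Lowering the entropy of a hard problem

A *table* is an array $z\in\{0,1\}^{\mathcal X\times[K]}$. Its $K$ entries at one context form a *column*. A law $P$ on tables is *$\kappa$-noisy* if it has full support and each entry, given all the others, equals one with probability in $[\kappa,1-\kappa]$. Any mixture of product Bernoulli laws with means in this interval is $\kappa$-noisy.

A *pattern* assigns values to a set of entries, called its support. It is *admissible* if at most one column contains exactly one entry of the support. The *count* of a pattern in a list of tables is the number of tables that agree with it.

A *reader* is a randomized procedure that interacts with a list and a target table. It adaptively reads at most one entry from each column of the target, and requests the exact counts of at most $Q$ admissible patterns.

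**Theorem 2 (Exact counts do not reveal membership).** *For each $\kappa\in(0,1/2]$ there is a constant $C_\kappa$ with the following property. Let $P$ be $\kappa$-noisy, let $Q\ge K|\mathcal X|$, and let the list consist of $N\ge Q^{C_\kappa}$ independent draws from $P$. Consider two experiments:*

- *Planted: the target is a uniformly chosen member of the list.*
- *Fresh: the target is an independent draw from $P$.*

*For every reader, the two joint laws of the target, the reader's randomness and its transcript are within total variation distance $1/Q$.*

The difficulty is that counts are exact. The target contributes to many of them, and a reader could try to isolate its contribution through differences or congruences among overlapping counts.

Our proof (Appendix A.2) has three steps. An entropy bound shows that, for fixed patterns, the rest of the list masks the contribution of a typical table. Möbius inversion then writes the target's contribution as a short signed sum of nearly typical contributions. This is where the missing outcomes are used. Finally, we amplify the masking until a union bound over all choices of patterns removes adaptivity.

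To apply Theorem 2, let contexts be uniform on $\mathcal X$, and fix a prior on mean functions $f:\mathcal X\times[K]\to[1/4,3/4]$. Let $p_1$ be the task distribution that draws $f$ and then independent Bernoulli rewards with these means. Let $P$ be the law that draws $f$ and then a table with independent entries $z(x,a)\sim\mathrm{Bernoulli}(f(x,a))$.

Fix also a stationary task distribution $p_0$ and a weight $\beta\in[0,1]$. For a list $L$, define the stationary task distribution $p_L$ as follows. With probability $1-\beta$, draw a task from $p_0$. Otherwise, draw $z$ uniformly from $L$ and set $Y_t^{(a)}=z(X_t,a)$.

**Proposition 1 (Transfer of regret lower bounds).** *Let $Q\ge K|\mathcal X|$, and let $L$ consist of $N\ge Q^{C_{1/4}}$ independent draws from $P$. For every fitting rule and every $Q$-query agent $\mathbb A$, there is an agent $\bar{\mathbb A}$ making no queries such that*

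$$
\mathbb E_L\,\Delta(\mathbb A;p_L)\ \ge\ \Delta\big(\bar{\mathbb A};(1-\beta)p_0+\beta p_1\big)-\frac2Q-\frac{T^2}{|\mathcal X|}.
$$

**Example: A random list of tables.** Take $K=2$, $|\mathcal X|=T^3$, $Q\ge2T^3$, $N=\lceil Q^{C_{1/4}}\rceil$, $f\equiv1/2$ and $\beta=1$. Let the fitted policy choose the action with larger total reward at each context, breaking ties toward action 1.

Under $p_L$, the action $\pi^*(X_t)$ is a function of $X_t$ and the list index. The information sum in (1) is therefore at most $\log N$, and generative TS has regret $O(\sqrt{\log Q/T})$ for every list.

Under $p_1$, every agent without queries earns $1/2$ per round, while the fitted policy earns $3/4-O(1/T)$. Hence every $Q$-query agent has regret at least $1/4-O(1/T)$ on average over lists.

## 4 Attaining the optimal regret

The upper bound uses generated tasks to choose the initial weights of Exp4 (Auer et al., 2002).

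**Algorithm 1 (Exp4 with generated initial weights).** Input: a learning rate $\lambda>0$.

1. Generate $\lfloor\sqrt Q\rfloor$ independent tasks from the model and fit a policy to each. Let $\hat\rho$ be the empirical law of these policies.
2. Set $\omega=\frac12\hat\rho+\frac12\mathrm{Uniform}(\Pi)$.
3. In round $t$, follow a policy drawn with probability proportional to $\omega(\pi)\exp\{-\lambda\sum_{s<t}\hat\ell_s(\pi(X_s))\}$. Here $\hat\ell_s(a)=(1-Y_s^{(a)})\mathbf 1\{A_s=a\}/\xi_s(a)$, and $\xi_s$ is the action distribution in round $s$.

In the range of Theorem 1 we have $KT\le\sqrt Q$, so the algorithm respects its budget. The quantity $\alpha$ bounds, up to a constant, the chance that the task's fitted policy is too rare to be represented in $\hat\rho$. The agent can either give up on that event or protect against it using the whole class. These two choices give the inner minimum in Theorem 1.

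## 5 Related work

**Decision-making with sequence models.** Cai et al. (2024) reduce non-contextual exploration to next-outcome prediction, and Zhang et al. (2025) treat contexts and general fitting rules. Tan et al. (2026) develop contextual TS with prior-data fitted networks. Our result is consistent with the bound (1). It measures the cost of the sampling step that this bound assumes.

**Hardness of conditioning.** It is known that conditioning a generative model can be hard. See Gupta et al. (2024) for diffusion models and Pachet and Roy (2026) for autoregressive models. The closest query lower bound we know is that of Botta et al. (2025), who hide a secret string in a next-token oracle to make constrained generation exponentially costly. Rege (2026) shows that the ability to choose prefixes can remove exponential barriers in post-training.

Hardness of sampling does not by itself bound regret, since an agent can learn from rewards without sampling a posterior. Our bounds apply to all agents, allow chosen prefixes, and hold for exchangeable models whose answers depend on the current table from the first query onward.

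**Regret and oracle complexity.** Hazan and Koren (2016) and Attias et al. (2026) prove lower bounds for online learning with optimization oracles. Golowich et al. (2024) separate reinforcement learning from regression under cryptographic assumptions. Those works concern different oracles and do not give a tradeoff in terms of prior entropy.

**Techniques.** The statistical instance in Appendix A.3 adapts the random-advice construction of Ito (2024) and Chase et al. (2025). We need a version with a fixed class and i.i.d. contexts, so we give a proof. Balancing exploration in a likely environment against regret in an unlikely one is also the mechanism behind the model selection lower bounds of Marinov and Zimmert (2021). The idea that other records can mask one record's contribution to exact counts comes from noiseless privacy (Bhaskar et al., 2011). Lemma 3 uses the classical extraction of a Bernoulli component from a lattice variable (Mineka, 1973; McDonald, 1979).

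## 6 Discussion

We have determined the regret attainable with a given number of queries to a perfect autoregressive model of complete tasks. When actions are dependent, zero excess log loss does not yield an efficient reduction from exploration to prediction. Such a reduction needs further structure, such as independence across actions, or a model that accepts histories with missing entries.

**Limitations.** Our bounds are worst-case and treat the model as an oracle. The hard instances use $T^6$ contexts, and their listed environments have deterministic rewards. We do not cover separately trained per-action or masked models, which can answer inadmissible patterns. Some such restriction is necessary in Theorem 2. For uniform $P$, the pattern formed by $\lceil2\log_2N\rceil$ observed entries always has positive count in the planted experiment, but does so with probability at most $1/N$ in the fresh one. We have not optimized $C_\kappa$.

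## A Theory

### A.1 Notation

To prove Theorem 2, we may fix the reader's randomness. By padding with empty patterns, we may also assume that it requests exactly $Q$ counts.

- $\mathcal S$ is the set of $Q$-tuples of admissible patterns. Since $K|\mathcal X|\le Q$, we have $|\mathcal S|\le3^{Q^2}\le e^{2Q^2}$.
- For $S\in\mathcal S$, the vector $\phi_S(z)\in\{0,1\}^Q$ records which patterns agree with $z$.
- $z\oplus B$ is the table $z$ with the entries in $B$ flipped. If $P$ is $\kappa$-noisy, then $P(z\oplus B)\le\kappa^{-|B|}P(z)$. Moreover, given any set of other entries, an entry takes each value with probability at least $\kappa$.
- Fix a block size $n$, chosen later. Let $\nu_S$ be the law of a sum of $n$ independent copies of $\phi_S(w)$ with $w\sim P$, and write $\nu_S+v$ for its translate by $v\in\mathbb Z^Q$.
- Define $\|v\|_S=\mathrm{TV}(\nu_S,\nu_S+v)$. Translation invariance and the triangle inequality give $\|-v\|_S=\|v\|_S$ and $\|v+v'\|_S\le\|v\|_S+\|v'\|_S$.

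### A.2 Exact counts do not reveal membership

#### A.2.1 Lemma 1: Typical tables are masked for fixed patterns

**Lemma 1.** *Let $\gamma=\sqrt{Q\log(n+2)/(2(n+1))}$. For each $S\in\mathcal S$ there is a function $g_S$ from tables to $[0,1]$ such that $\mathbb E_{w\sim P}\,g_S(w)\le\gamma$ and*

$$
\|\phi_S(w)-\phi_S(w')\|_S\le g_S(w)+g_S(w')\qquad\text{for all tables }w,w'.
$$

*Proof.* Let $w_0,\dots,w_n$ be independent draws from $P$, and put $V=\sum_{i=0}^n\phi_S(w_i)$. Given $w_0=w$, the law of $V$ is $\nu_S+\phi_S(w)$. Let $g_S(w)$ be the total variation distance from this law to the unconditional law of $V$. The displayed inequality is then the triangle inequality.

By independence and symmetry,

$$
(n+1)\,I(w_0;V)\le I(w_0,\dots,w_n;V)=H(V)\le Q\log(n+2).
$$

Pinsker's and Jensen's inequalities give $\mathbb E g_S(w_0)\le\sqrt{I(w_0;V)/2}\le\gamma$. ∎

#### A.2.2 Lemma 2: The partly observed target is also masked

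Lemma 1 does not apply directly to the target, because the reader chooses patterns after seeing parts of it.

**Lemma 2.** *In the fresh experiment, let $z$ be the target, $(z_1,\dots,z_N)$ the list, and $S$ the random tuple of requested patterns. For every integer $b\ge1$,*

$$
\mathbb P\Big(\|\phi_S(z)-\phi_S(z_1)\|_S>\tfrac12\Big)\le Qe^{-\kappa^2b/2}+4Q(3/\kappa)^b\gamma+\frac{2Q}{\sqrt N}.
$$

*Proof.* Draw an auxiliary table $w\sim P$ independently of everything else. Condition on the list and the transcript. This fixes $S$ and the entries that were read. The conditional law of $z$ is $P$ given the values of those entries, and $w$ is still an independent draw from $P$.

*Long patterns.* Call a pattern *long* if its support has more than $b$ entries, and *short* otherwise. Call it *blocked* if $z$ and $w$ both disagree with it at a common entry.

At most one entry per column was read. An admissible pattern with $s$ entries therefore has at least $(s-1)/2$ unread entries, so a long pattern has at least $b/2$. Expose $z$ and $w$ at these entries one at a time. Each entry blocks the pattern with conditional probability at least $\kappa^2$. Hence all long patterns in $S$ are blocked, except with probability at most $Qe^{-\kappa^2b/2}$.

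*Short patterns.* Suppose all long patterns are blocked. Let $\mathcal D$ be the set of entries at which $z$ and $w$ differ. Möbius inversion gives

$$
\phi_S(z)-\phi_S(w)=\sum_{\emptyset\ne F\subseteq\mathcal D}\partial_F,\qquad
\partial_F=\sum_{B\subseteq F}(-1)^{|F\setminus B|}\phi_S(w\oplus B).
$$

Consider the coordinate of $\partial_F$ that belongs to a pattern $q$. If $q$ is blocked, every term is zero, because the blocking entry lies outside $\mathcal D$. If $F$ contains an entry outside the support of $q$, the terms cancel in pairs. Thus $\partial_F=0$ unless $F$ belongs to the family $\mathcal F$ of subsets of supports of short patterns in $S$.

For nonempty $F$, the sum defining $\partial_F$ has equally many positive and negative terms. Pairing them and applying Lemma 1 gives

$$
\|\phi_S(z)-\phi_S(w)\|_S\le G:=\sum_{F\in\mathcal F}\sum_{B\subseteq F}g_S(w\oplus B).
$$

We bound the expectation of $G$ without conditioning on the blocking event. The family $\mathcal F$ is fixed by the transcript, and the sum has at most $Q3^b$ terms. For each term, the law of $w\oplus B$ is at most $\kappa^{-b}P$ pointwise. Therefore $\mathbb EG\le Q(3/\kappa)^b\gamma$. Also $\mathbb Eg_S(w)\le\gamma$.

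*The list member.* Now remove the conditioning. The transcript is unchanged by permuting the list, so

$$
\mathbb Eg_S(z_1)=\mathbb E\,\frac1N\sum_{i=1}^Ng_S(z_i)
\le\mathbb E\max_{S'\in\mathcal S}\frac1N\sum_{i=1}^Ng_{S'}(z_i)
\overset{(a)}{\le}\gamma+\sqrt{\frac{\log|\mathcal S|}{2N}}\le\gamma+\frac Q{\sqrt N}.
$$

Inequality (a) is Hoeffding's maximal inequality for averages of independent variables in $[0,1]$.

When all long patterns are blocked, we have $\|\phi_S(z)-\phi_S(z_1)\|_S\le G+g_S(w)+g_S(z_1)$. The right side has expectation at most $2Q(3/\kappa)^b\gamma+Q/\sqrt N$. Markov's inequality completes the proof. ∎

#### A.2.3 Lemma 3: Amplifying the masking

**Lemma 3.** *Let $\nu$ be a law on $\mathbb Z^Q$ with $\mathrm{TV}(\nu,\nu+v)\le1/2$. Let $W$ be the sum of $r$ independent draws from $\nu$ and a further independent integer vector, and let $\mu$ be its probability mass function. For $\eta\in(0,1)$,*

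$$
\mathbb P\big(\mu(W-v)<(1-\eta)\mu(W)\big)\le\frac4\eta\,e^{-\eta^2r/512}.
$$

*Proof.* We may assume $r\ge32/\eta$, since otherwise the bound exceeds one. The measure $\nu_\wedge(y)=\min\{\nu(y),\nu(y+v)\}$ has mass at least $1/2$ and satisfies

$$
\tfrac12\nu_\wedge(y)+\tfrac12\nu_\wedge(y-v)\le\nu(y).
$$

So $\nu$ is a mixture with a component of weight at least $1/2$ that draws from the normalized $\nu_\wedge$ and adds $v$ times an independent fair bit.

Let $k$ be the number of the $r$ draws that use this component. Then $W=V+Jv$, where $J\sim\mathrm{Binomial}(k,1/2)$ given $(V,k)$. Define

$$
\mathcal E=\{k\ge r/4,\ J\ge(1/2-\eta/16)k\}.
$$

Hoeffding's inequality gives $\mathbb P(\mathcal E^c)\le e^{-r/8}+e^{-\eta^2r/512}\le2e^{-\eta^2r/512}$. On $\mathcal E$ we have $\eta k\ge8$, and hence

$$
(1-\eta/2)(k-J+1)\le(1/2-3\eta/16)k+1\le J.
$$

Equivalently, $\binom k{J-1}\ge(1-\eta/2)\binom kJ$ on $\mathcal E$.

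Let $\Omega=\{y:\mu(y-v)<(1-\eta)\mu(y)\}$. Then

$$
(1-\eta)\,\mathbb P(W\in\Omega)\overset{(a)}{\ge}\mathbb P(W+v\in\Omega)\overset{(b)}{\ge}(1-\eta/2)\,\mathbb P(\{W\in\Omega\}\cap\mathcal E).
$$

Inequality (a) sums the definition of $\Omega$ over its elements. Inequality (b) conditions on $(V,k)$ and uses the binomial inequality above. Rearranging gives $(\eta/2)\mathbb P(W\in\Omega)\le\mathbb P(\mathcal E^c)$. ∎

#### A.2.4 Proof of Theorem 2

Let $z,z_1,\dots,z_N$ be independent draws from $P$, with $z$ the target. The fresh list is $(z_1,\dots,z_N)$. By symmetry, we may take the planted list to be $(z,z_2,\dots,z_N)$. For $S\in\mathcal S$, put

$$
W_S=\sum_{i=2}^N\phi_S(z_i),\qquad v_S=\phi_S(z)-\phi_S(z_1),
$$

and let $\mu_S$ be the probability mass function of $W_S$.

Given $(z,z_1)$, the reader is a decision tree that branches on counts. A leaf with patterns $S$ and answers $y$ is reached exactly when those patterns have counts $y$. Its probability is $\mu_S(y-\phi_S(z_1))$ in the fresh experiment and $\mu_S(y-\phi_S(z))$ in the planted one. The distance in the theorem is therefore at most

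$$
\mathbb E\Big[\Big(1-\frac{\mu_S(W_S-v_S)}{\mu_S(W_S)}\Big)_+\Big], \tag{2}
$$

where $S$ is the tuple requested in the fresh experiment.

Suppose $N\ge nr+1$. For each fixed $S$, the vector $W_S$ is independent of $(z,z_1)$ and has the form required by Lemma 3, with $\nu=\nu_S$. Condition on $(z,z_1)$, apply Lemma 3 to every fixed $S$ with $\|v_S\|_S\le1/2$, and take a union bound. Lemma 2 bounds the probability that the requested tuple is not among these. Thus (2) is at most

$$
\eta+e^{2Q^2}\frac4\eta e^{-\eta^2r/512}+Qe^{-\kappa^2b/2}+4Q(3/\kappa)^b\gamma+\frac{2Q}{\sqrt N}. \tag{3}
$$

Choose

$$
\eta=\frac1{5Q},\qquad b=\big\lceil2\kappa^{-2}\log(5Q^2)\big\rceil,\qquad r=\big\lceil512\eta^{-2}\big(2Q^2+\log(4/\eta^2)\big)\big\rceil,
$$

and let $n$ be the least positive integer with $4Q(3/\kappa)^b\gamma\le\eta$. Each of the five terms of (3) is then at most $\eta$. Since $Q\ge2$ and $b=O_\kappa(\log Q)$, both $n$ and $r$ are at most $Q^{O_\kappa(1)}$. Hence $nr+1\le Q^{C_\kappa}$ for a suitable $C_\kappa$. ∎

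#### A.2.5 Proof of Proposition 1

The answer to a query under $p_L$ is $1-\beta$ times the answer under $p_0$, plus $\beta/N$ times the number of listed tables that agree with the prefix. If the prefix assigns conflicting values at a repeated context, this number is zero. Otherwise it is the count of a pattern in which every column used, except possibly one, is complete. Such a pattern is admissible because $K\ge2$.

Let $\bar{\mathbb A}$ draw its own list $L$ and run $\mathbb A$, answering its queries according to $p_L$. On the component $p_0$, the two agents have the same regret after averaging over $L$.

On the other component, regard the contexts as part of a reader's randomness. They contain a repetition with probability at most $T^2/(2|\mathcal X|)$, in which case the reader halts. Otherwise it runs $\mathbb A$, reading one entry from each visited column.

On distinct contexts, the planted experiment is $\mathbb A$ facing a listed table, and the fresh experiment is $\bar{\mathbb A}$ facing $p_1$. Realized regret lies in $[-1,1]$ and is a function of the target, the randomness and the transcript. By Theorem 2, the two expected regrets differ by at most $2/Q+T^2/|\mathcal X|$. ∎

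### A.3 A hard problem with a rare alternative

Throughout this subsection $T$ exceeds an absolute constant, contexts are uniform on a set of size $T^6$, and

$$
0<\beta\le\beta_0:=\frac1{1200},\qquad 8\log T\le D\le\frac{\beta T}K. \tag{4}
$$

Put $m=\beta T/K$, $\delta=\frac14\sqrt{D/m}\le\frac14$ and $M=\lceil e^{D/2}\rceil$.

#### A.3.1 Lemma 4: Choosing the policy class

**Lemma 4.** *There are functions $s_1,\dots,s_M:\mathcal X\to\{-1,1\}$ such that:*

*(i) each equals $1$ on at least a third of $\mathcal X$, and any two differ on at least a third of $\mathcal X$;*

*(ii) for every $B\subseteq\mathcal X$ with $|B|\le m$ and every $\sigma\in\{-1,1\}^B$,*

$$
\frac1M\sum_{i=1}^M\prod_{x\in B}\big(1+2\delta\sigma_xs_i(x)\big)\ge\frac12.
$$

*Proof.* Choose all signs independently and uniformly. By Hoeffding's inequality, (i) fails with probability at most $M^2e^{-T^6/18}$, where $M\le e^T$.

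For fixed $(B,\sigma)$, the $M$ products in (ii) are i.i.d. and nonnegative. They have mean one and second moment $(1+4\delta^2)^{|B|}\le e^{D/4}$. The Chernoff bound, with $e^{-y}\le1-y+y^2/2$ for $y\ge0$, shows that their average is below $1/2$ with probability at most

$$
\exp\big(-Me^{-D/4}/8\big)\le e^{-T^2/8}.
$$

There are at most $(2T^6+1)^T$ pairs $(B,\sigma)$. The total failure probability is below one for large $T$. ∎

We index environments by a label $u$, which is either $0$ or a pair $(a,i)\in\{2,\dots,K\}\times[M]$.

- Under $f_0$, action 1 has mean $(1+\delta)/2$ and all other actions have mean $1/2$. The policy $\pi_0$ always plays action 1.
- The function $f_{a,i}$ equals $f_0$ except that $f_{a,i}(x,a)=1/2+\delta s_i(x)$. The policy $\pi_{a,i}$ plays $a$ where $s_i(x)=1$, and plays action 1 elsewhere.

Let $\Pi=\{\pi_u\}$, so that $|\Pi|\le KM\le e^D$. The fitting rule maximizes total reward over $\Pi$, with fixed tie-breaking. Let $p_0$ be the Bernoulli task distribution with means $f_0$, and let $p_1$ be the one with $(a,i)$ drawn uniformly.

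Under $f_u$, the action $\pi_u(x)$ beats every other action in mean by at least $\delta/2$ at every context. By Lemma 4(i), every other policy differs from $\pi_u$ on at least a third of the contexts, so its mean reward is lower by at least $\delta/6$. Since $\delta^2T=KD/(16\beta)\ge150D$, Hoeffding's inequality gives

$$
\mathbb P_u(\pi^*\ne\pi_u)\le e^De^{-\delta^2T/72}\le e^{-D}\le T^{-8}. \tag{5}
$$

#### A.3.2 Lemma 5: Regret without queries

**Lemma 5.** *Every agent making no queries has regret at least $\frac1{160}\sqrt{\beta KD/T}$ under $(1-\beta)p_0+\beta p_1$.*

*Proof.* The claimed bound equals $\beta\delta/40$. The fitted policy earns at least as much as $\pi_u$. So the regret under $f_u$ is at least $\delta/2$ times the expected fraction of rounds with $A_t\ne\pi_u(X_t)$. Let $T_a$ be the number of plays of action $a$.

Suppose first that $\mathbb E_0\sum_{a\ge2}T_a\ge(K-1)m/4$. This quantity is at least $\beta T/8$, so the component $p_0$ contributes regret at least $(1-\beta)\beta\delta/16\ge\beta\delta/40$.

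Otherwise, let $\mathcal E_a$ be the event that $T_a\le m$ and all contexts are distinct. By Markov's inequality, the average of $\mathbb P_0(\mathcal E_a)$ over $a\ge2$ is at least $3/4-T^{-4}\ge2/3$.

For a history in $\mathcal E_a$, the likelihood ratio of $\frac1M\sum_i\mathbb P_{a,i}$ to $\mathbb P_0$ is the average in Lemma 4(ii). Here $B$ is the set of contexts at which $a$ was played, and $\sigma_x$ is twice the observed reward minus one. Hence the average of $\mathbb P_{a,i}(T_a\le m)$ over $(a,i)$ is at least $1/3$.

Except with probability $e^{-T/72}$, the policy $\pi_{a,i}$ plays $a$ in at least $T/4$ rounds. Thus under $p_1$, with probability at least $1/4$, the agent disagrees with $\pi_u$ in at least $T/4-m\ge T/5$ rounds. This contributes regret at least $\beta\cdot\frac14\cdot\frac15\cdot\frac\delta2=\beta\delta/40$. ∎

#### A.3.3 Lemma 6: The same regret at low entropy

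**Lemma 6.** *There is an absolute constant $C$ such that the following holds for the design above and any $Q\ge T^3$. For every $Q$-query agent $\mathbb A$, some stationary $p^*$ with full support satisfies*

$$
H(\pi^*)\le\frac12+\beta\min\{D,C\log Q\},\qquad\Delta(\mathbb A;p^*)\ge\frac1{200}\sqrt{\frac{\beta KD}T}.
$$

*Proof.* Apply Proposition 1 with the larger budget $Q^3\ge K|\mathcal X|$ and with $N=\lceil Q^{3C_{1/4}}\rceil$. Then $\log N\le C\log Q$, and Lemma 5 gives

$$
\mathbb E_L\,\Delta(\mathbb A;p_L)\ge\frac1{160}\sqrt{\beta KD/T}-2T^{-4}.
$$

Record with each listed table the label $(a,i)$ used to draw it. For a task from $p_L$, let $U$ be the label of its table, with $U=0$ on the component $p_0$. Let $\varepsilon_L$ be the probability that $\pi^*\ne\pi_U$, given the labeled list.

After averaging over lists, tasks with distinct contexts have the Bernoulli laws used in (5). Hence $\mathbb E\varepsilon_L\le T^{-8}+T^{-4}/2\le T^{-4}$, and $\varepsilon_L>T^{-2}$ has probability at most $T^{-2}$.

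Regret is at most one, and (4) implies $\sqrt{\beta KD/T}\ge KD/T\ge1/T$. So for large $T$, some labeled list has $\varepsilon_L\le T^{-2}$ and regret at least $\frac1{200}\sqrt{\beta KD/T}$. Take $p^*=p_L$ for this list. It has full support because $p_0$ does.

Write $H_{\rm b}$ for binary entropy. Given $U\ne0$, the label takes at most $\min\{e^D,N\}$ values. By Fano's inequality,

$$
H(\pi^*)\le H(U)+H(\pi^*\mid U)\le H_{\rm b}(\beta)+\beta\min\{D,\log N\}+H_{\rm b}(T^{-2})+T^{-2}D.
$$

The first, third and fourth terms sum to less than $1/2$ for large $T$. ∎

### A.4 Proof of Theorem 1

**Lower bound.** We apply Lemma 6 with two choices of $(\beta,D)$, each with $D\le d$.

The first choice gives the TS term.

- If $h\ge8\log T$, take $\beta=\beta_0$ and $D=\min\{h,\beta_0T/K\}$.
- If $h<8\log T$, take $D=8\log T$ and $\beta=\beta_0h/D$.

Since $T/K\ge\sqrt T$, condition (4) holds in both cases for large $T$. The entropy is at most $1/2+\beta_0h\le h$. Therefore

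$$
\Delta^*\gtrsim\min\{1,\sqrt{Kh/T}\}. \tag{6}
$$

For the second choice, let $c=\min\{\beta_0,1/(2C)\}$, and take $\beta=c\alpha$ and $D=\min\{d,\beta T/K\}$. If $\beta T/K\ge8\log T$, then (4) holds and the entropy is at most $1/2+cC\alpha\log Q\le h$. Lemma 6 gives

$$
\Delta^*\gtrsim\min\{\alpha,\sqrt{K\alpha d/T}\}. \tag{7}
$$

If instead $\beta T/K<8\log T$, then $\alpha<8K\log T/(cT)\le\sqrt{K/T}$ for large $T$, and (7) follows from (6). Together, (6) and (7) prove the lower bound.

**Upper bound.** Run Algorithm 1. Condition on the task and on the independently generated weights $\omega$. For every $\pi\in\Pi$, the exponential weights inequality for nonnegative losses reads

$$
\sum_t\Big(\sum_a\xi_t(a)\hat\ell_t(a)-\hat\ell_t(\pi(X_t))\Big)\le\frac{\log(1/\omega(\pi))}\lambda+\frac\lambda2\sum_{t,a}\xi_t(a)\hat\ell_t(a)^2.
$$

The loss estimates are unbiased on every action that some policy recommends, and each round's quadratic term has expectation at most $K$. Taking $\pi=\pi^*$, the conditional per-period regret is at most

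$$
\frac{\log(1/\omega(\pi^*))}{\lambda T}+\frac{\lambda K}2. \tag{8}
$$

Let $\rho$ be the law of $\pi^*$, and let $\mathcal G=\{\hat\rho(\pi^*)\ge\rho(\pi^*)/2\}$. Markov's inequality applied to $\log(1/\rho(\pi^*))$ gives

$$
\mathbb P\big(\rho(\pi^*)<Q^{-1/4}\big)\le4h/\log Q.
$$

For a fixed policy with $\rho(\pi)\ge Q^{-1/4}$, the Chernoff bound gives $\mathbb P(\hat\rho(\pi)<\rho(\pi)/2)\le e^{-Q^{1/4}/16}\le1/\log Q$. Since $\hat\rho$ is independent of $\pi^*$ and $h\ge1$, it follows that $\mathbb P(\mathcal G^c)\le5\alpha$.

On $\mathcal G$ we have $\omega(\pi^*)\ge\rho(\pi^*)/4$, so

$$
\mathbb E\big[\mathbf 1_{\mathcal G}\log(1/\omega(\pi^*))\big]\le h+\log4\le3h.
$$

On $\mathcal G^c$ we may either bound the regret by one, or use (8) with $\log(1/\omega(\pi^*))\le d+\log2\le2d$. Optimizing $\lambda$ for each option gives, respectively,

$$
\Delta^*\le\sqrt{\frac{6Kh}T}+5\alpha
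\qquad\text{and}\qquad
\Delta^*\le\sqrt{\frac{2K(3h+10\alpha d)}T}.
$$

Both learning rates depend only on $(T,K,d,h,Q)$. These two bounds, together with $\Delta^*\le1$, complete the proof. ∎
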